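# A Sharp Impossibility Theorem for Continuous-Outcome Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Chen proved that a cost functional market maker for binary-payoff interval bets cannot have bounded loss if its prices are densities, its costs are continuous in the betting interval, and its prices respond to trade. Later designs obtained bounded loss by leaving this framework. We prove an impossibility theorem for every deterministic rule that assigns a cost to each buy or sell order on such bets, including rules that depend on the whole trading history. Suppose that the loss is at most $B$, and let $0<\varepsilon<1/2$. For all but countably many thresholds $a$, a stream of trades of total volume at most $B/\varepsilon$ drives the ask for the bet "$X<a$" to at least $1-\varepsilon$ and its bid to at most $\varepsilon$, in the limit, at every order size. The volume bound is optimal, and the countable set of exceptions is unavoidable. We also determine what remains possible. For any family of binary contracts with prescribed LMSR liquidities, we find the least worst-case loss exactly. Bounded loss is compatible with spreads that vanish for small orders, uniformly over histories of bounded volume, exactly when the family is a countable union of families of finite Littlestone dimension. For semialgebraic families, a copy of threshold betting is the only obstruction.

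**Keywords:** Prediction markets, continuous-outcome events, bounded loss, liquidity, Littlestone dimension.

## 1 Introduction

A sponsor who wants a forecast of a real-valued quantity can run a prediction market in which traders bet on intervals. The sponsor needs a bound on its loss. The traders need buying and selling prices that are close to each other, since a trader whose belief lies between the bid and the ask has no reason to trade.

For finitely many outcomes, the logarithmic market scoring rule (LMSR) [2] meets both needs. Its continuous version has unbounded loss [3]. Gao and Chen [1] showed that this failure is shared by all market makers with binary payoffs that use a cost functional, quote price densities, have costs that are continuous in the betting interval, and have responsive prices. They asked which tradeoffs become available when these conditions are relaxed.

Two later designs escape their theorem. Chen, Ruberry and Vaughan [4] obtain bounded loss on $[0,1]$ by admitting beliefs without densities. Dudík, Wang, Pennock and Rothschild [5] obtain it for intervals with dyadic endpoints by lowering the liquidity at finer resolutions. This leaves open whether the obstruction lies in the assumptions of [1] or in interval betting itself.

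We show that it lies in interval betting. Our market makers are arbitrary deterministic pricing rules for binary contracts, and we prove three results about them.

1. **Impossibility.** Under bounded loss, all but countably many threshold contracts can be driven to a spread close to 1 by trades of bounded total volume (Theorem 4). The dependence of the volume on the loss is exact. The theorem uses no cost functional, density, continuity or responsiveness. It implies the main theorem of [1], with the stronger conclusion that the loss grows linearly with volume (Corollary 5).
2. **The exact subsidy.** If each contract must be as liquid as a binary LMSR with a prescribed parameter, then the least worst-case loss equals an entropy integral (Theorem 7). For thresholds, the same integral gives the least loss up to constants under a mere bound on spreads (Theorem 8).
3. **The feasible betting languages.** We characterize the families of contracts that admit bounded loss together with spreads that vanish uniformly over histories of bounded volume (Theorem 11). For semialgebraic families, the impossibility theorem covers every infeasible case (Theorem 13).

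**Related Work.** Lower bounds on loss in terms of one liquidity parameter are known for cost functions with finitely many securities [6,7]. Theorem 7 allows a separate parameter for every contract and covers history-dependent rules. Its upper bound extends the multi-resolution design of [5], and its lower bound shows that this design is exactly optimal for the liquidity it provides. The integral is of the kind used in the theory of majorizing measures [12].

The proof of Theorem 4 combines the iteration behind Ekeland's variational principle [8] with a classical fact of Young [9] on one-sided limits. Its qualitative consequence for cost functionals is close to a known result in Banach space theory: the space of continuous functions on the split interval has no equivalent Gâteaux smooth norm (see [10], and [11] for the role of countability). Theorem 4 needs no underlying functional and gives the sharp relation between loss, volume and spread.

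The construction in Theorem 11 uses known tools. Lemma 10 is a weighted form of the chaining bound of Alon et al. [13], proved by their method. The passage from martingale bounds to smooth convex functions is due to Pisier [14] and was developed for online learning in [15,16]. Countable decompositions play a similar role for uniformly Gâteaux smooth norms [17]. Lemma 12 is related to the work of Hasson and Onshuus [18], who also argue by dimension and boundaries, and to the classification of stable semialgebraic relations by Hoffmann, Tran and Ye [19].

## 2 Background

This section recalls the LMSR, the theorem of Gao and Chen, and the Littlestone dimension.

A binary LMSR with liquidity parameter $b>0$ and current price $p$ charges $b\ln(1-p+pe^{s/b})$ for $s$ shares. Negative $s$ denotes a sale. By Hoeffding's lemma, this cost is at most $ps+s^2/(8b)$.

Gao and Chen consider a functional $C$ on the integrable functions on $(L,U)$. Changing the outstanding position from $q$ to $q'$ costs $C[q']-C[q]$. The functional is *valid* if it is monotone, satisfies $C[q+k]=C[q]+k$ for constants $k$, and has a functional derivative at every $q$ [1, Theorem 1]. Their Domain Consistency axiom is equivalent to payoffs of 1 per winning share and 0 otherwise [1, Lemma 3]. Their main theorem says that a valid market maker with these payoffs has unbounded loss if it satisfies two further conditions, Interval Cost Continuity and Responsive Price [1, Theorem 5]. This remains true when intervals must have length at least $z$, where $0<z<(U-L)/2$ [1, Corollary 6].

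Let $\mathcal F$ be a family of subsets of a nonempty set $\Omega$. Consider a complete binary tree whose internal nodes are labelled by members of $\mathcal F$, with the two outgoing edges marked "in" and "out". A set $A\subseteq\Omega$ *shatters* the tree if every path from the root to a leaf is consistent with some point of $A$. The supremum of the depths of such trees is $\operatorname{Ldim}(A)$, and $\operatorname{Ldim}(\emptyset)=-1$. The *Littlestone dimension* of $\mathcal F$ is $\operatorname{Ldim}(\Omega)$ [20]. If $0\le\operatorname{Ldim}(A)<\infty$ and $E\in\mathcal F$, then at least one of $A\cap E$ and $A\setminus E$ has smaller dimension than $A$.

A *ladder* is a sequence of pairs $(x_i,E_i)\in\Omega\times\mathcal F$ with $x_i\in E_j$ for $i<j$ and $x_i\notin E_j$ for $i>j$. By a theorem of Shelah and Hodges, a family of infinite Littlestone dimension has ladders of every finite length (see [21]).

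## 3 An Axiomatic Framework

We now define market makers without any structural assumption and state the properties that we study.

### 3.1 Market Makers for General Betting Languages

A *betting language* is a nonempty outcome set $\Omega$ together with a family $\mathcal F$ of subsets, called contracts. An order $(E,s)$, with $E\in\mathcal F$ and $s\in\mathbb R$, pays $s\mathbf 1_E(x)$ at outcome $x$. A *history* $h$ is a finite sequence of orders $(E_i,s_i)$. Its position and its volume are

$$q_h=\sum_i s_i\mathbf 1_{E_i},\qquad |h|=\sum_i|s_i|.$$

We write $h'\succeq h$ if $h$ is a prefix of $h'$, allowing equality.

A *market maker* is any function that assigns a real cost $c_h(E,s)$ to each order after each history. Its loss $\ell(h,x)$ is $q_h(x)$ minus the sum of the costs of the orders in $h$. For $s>0$, put

$$\operatorname{ask}_h(E,s)=\frac{c_h(E,s)}s,\qquad \operatorname{bid}_h(E,s)=-\frac{c_h(E,-s)}s,\qquad \operatorname{spr}_h=\operatorname{ask}_h-\operatorname{bid}_h.$$

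The profit from buying when $E$ occurs and the profit from selling when it does not are related by

$$\bigl(s-c_h(E,s)\bigr)+\bigl(-c_h(E,-s)\bigr)=s\bigl(1-\operatorname{spr}_h(E,s)\bigr).\tag{1}$$

Cost functionals are a special case. Let $\mathcal Q$ be the space of *finite-volume positions* $k+\sum_{i\ge1}s_i\mathbf 1_{E_i}$, where $k$ is constant and $\sum|s_i|<\infty$. A functional $C:\mathcal Q\to\mathbb R$ defines the costs $c_h(E,s)=C[q_h+s\mathbf 1_E]-C[q_h]$. Any initial position is absorbed into $C$.

We call $C$ *admissible* if it is monotone and $C[q+k]=C[q]+k$ for constants $k$. These two properties imply

$$|C[q]-C[q']|\le\sup_x|q(x)-q'(x)|.\tag{2}$$

We say that $C$ *has instantaneous prices* if $s\mapsto C[q+s\mathbf 1_E]$ is differentiable for every $q\in\mathcal Q$ and $E\in\mathcal F$.

**Definition 1 (Threshold Betting).** A language *contains threshold betting* if there are outcomes $\xi(x)$ and contracts $T_a$, indexed by $x,a\in(0,1)$, such that $\xi(x)\in T_a$ for $x<a$ and $\xi(x)\notin T_a$ for $x>a$.

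Nothing is required when $x=a$, so endpoint conventions do not matter. Intervals, boxes, balls and half-spaces all contain threshold betting. We write $x$ in place of $\xi(x)$.

### 3.2 Desirable Properties

**Axiom 1 (Bounded Loss).** The worst-case loss $\sup_{h,x}\ell(h,x)$ is finite.

**Axiom 2 (Vanishing Spread).** For every contract $E$, every $V<\infty$ and every $\sigma>0$, there is $s_0>0$ such that $\operatorname{spr}_h(E,s)\le\sigma$ whenever $|h|\le V$ and $0<s\le s_0$.

This axiom asks that small orders reveal a price. The meaning of "small" may depend on the contract and on the volume traded. Every differentiable convex cost function for finitely many contracts satisfies the axiom, by compactness.

The last axiom is quantitative. It depends on a *liquidity profile* $b:\mathcal F\to[0,\infty)$.

**Axiom 3 ($b$-Liquidity).** For every history $h$ and every $E$ with $b(E)>0$, there is $p\in[0,1]$ such that

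$$c_h(E,s)\le b(E)\ln\bigl(1-p+pe^{s/b(E)}\bigr)\quad\text{for all }s\in\mathbb R.$$

Thus $E$ is offered on terms at least as good as those of a binary LMSR with parameter $b(E)$. In particular, $\operatorname{spr}_h(E,s)\le s/(4b(E))$.

## 4 Impossibility Result

This section proves that threshold betting makes the first two axioms incompatible. We follow a trader who knows the outcome and pays a fictitious tax of $\varepsilon$ per share. Once she has nearly exhausted her opportunities, no further order earns much more than the tax. Two lemmas show that, for a typical outcome, this also holds at nearby outcomes on both sides.

**Lemma 2 (One-Sided Limit Lemma, cf. [9]).** *Let $v$ map a cofinite subset of $(0,1)$ into $(-\infty,\infty]$. For all but countably many $a$,*

$$\liminf_{x\uparrow a}v(x)\le v(a)\qquad\text{and}\qquad\liminf_{x\downarrow a}v(x)\le v(a).$$

*Proof.* If the second inequality fails, there are rationals $r$ and $u>a$ such that $v(a)<r$ and $v\ge r$ on $(a,u)$. Then $a=\max\{x<u:v(x)<r\}$, so the pair $(r,u)$ determines $a$. The first inequality is symmetric. □

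Fix a market maker and $\varepsilon>0$. In the next lemma and in the proof of Theorem 4, histories consist only of orders on the contracts $T_a$. Call $x\in(0,1)$ *free* for $h$ if $h$ has no order on $T_x$. The free points form an open cofinite set, on which the taxed profit

$$G(h,x)=\ell(h,x)-\varepsilon|h|$$

is locally constant in $x$. For $x$ free for $h$, define

$$v_h(x)=\sup\{G(h',x):h'\succeq h,\ x\text{ is free for }h'\}.$$

**Lemma 3 (Countable Strategy Lemma).** *Each history $h$ has a countable set $N(h)$ of extensions, containing $h$, such that for every $x$ free for $h$,*

$$v_h(x)=\sup\{G(h',x):h'\in N(h),\ x\text{ is free for }h'\}.$$

*Proof.* For rational $r$, the set $\{v_h>r\}$ is the union over $h'\succeq h$ of the open sets

$$\{x:x\text{ is free for }h',\ G(h',x)>r\}.$$

Since $(0,1)$ has a countable base, countably many of these sets have the same union. Collect the corresponding histories over all rational $r$, and add $h$. □

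**Theorem 4 (Impossibility Result).** *Take any market maker for a language that contains threshold betting, and let $0<\varepsilon<1/2$. The following holds for all $a\in(0,1)$ outside a countable set $D$.*

*Suppose that $\ell(h,a)\le B+\rho|h|$ for all $h$, where $B<\infty$ and $0\le\rho<\varepsilon$. Then there are histories $h_1\preceq h_2\preceq\cdots$ with $|h_n|\le B/(\varepsilon-\rho)$ such that, for all $n$ and all $s>0$,*

$$\operatorname{ask}_{h_n}(T_a,s)\ge1-\varepsilon-\frac{2^{-n}}s,\qquad \operatorname{bid}_{h_n}(T_a,s)\le\varepsilon+\frac{2^{-n}}s.\tag{3}$$

*In particular, no market maker for such a language satisfies both Bounded Loss and Vanishing Spread.*

*Proof.* Let $\mathcal H$ be the smallest set of histories that contains the empty history and contains $N(h)$ whenever it contains $h$. This set is countable. Let $D$ consist of all thresholds traded in members of $\mathcal H$, together with the exceptional points of Lemma 2 for the functions $v_h$, $h\in\mathcal H$. Then $D$ is countable.

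Suppose that $a\notin D$ satisfies the hypothesis. For every $h\in\mathcal H$, the point $a$ is free for $h$ and $v_h(a)\le B$. Start with the empty history $h_0$. By Lemma 3, we can choose $h_n\in N(h_{n-1})$ with

$$G(h_n,a)\ge\max\bigl\{G(h_{n-1},a),\ v_{h_{n-1}}(a)-2^{-n}\bigr\}.$$

Then $0\le G(h_n,a)\le B-(\varepsilon-\rho)|h_n|$, which gives the volume bound. Every extension of $h_n$ extends $h_{n-1}$, so

$$v_{h_n}(a)\le v_{h_{n-1}}(a)\le G(h_n,a)+2^{-n}.\tag{4}$$

Append the order $(T_a,s)$ to $h_n$. Every $x<a$ sufficiently close to $a$ is free for the resulting history and has $G(h_n,x)=G(h_n,a)$. For these $x$,

$$v_{h_n}(x)\ge G(h_n,a)+s-c_{h_n}(T_a,s)-\varepsilon s.$$

Take the lower limit as $x\uparrow a$. Lemma 2 and (4) give $c_{h_n}(T_a,s)\ge(1-\varepsilon)s-2^{-n}$.

Now append $(T_a,-s)$ instead. For $x>a$ sufficiently close to $a$,

$$v_{h_n}(x)\ge G(h_n,a)-c_{h_n}(T_a,-s)-\varepsilon s.$$

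The lower limit as $x\downarrow a$ gives $-c_{h_n}(T_a,-s)\le\varepsilon s+2^{-n}$. This proves (3).

Under Bounded Loss, the hypothesis holds at every $a$ with $\rho=0$. For $a\notin D$ and any $s>0$, the supremum of $\operatorname{spr}_h(T_a,s)$ over $|h|\le B/\varepsilon$ is then at least $1-2\varepsilon$. Hence Vanishing Spread fails. □

For a cost functional, the limiting quotes are attained at a single position.

**Corollary 5.** *Let the market maker in Theorem 4 be given by an admissible cost functional $C$.*

1. *If $a\notin D$ and the loss at $a$ is bounded as in Theorem 4, then some $q\in\mathcal Q$ satisfies, for all $s>0$,*
$$C[q+s\mathbf 1_{T_a}]-C[q]\ge(1-\varepsilon)s,\qquad C[q]-C[q-s\mathbf 1_{T_a}]\le\varepsilon s.$$
2. *If $C$ has instantaneous prices, then for all but countably many $a\in(0,1)$,*
$$\sup_h\bigl(\ell(h,a)-\rho|h|\bigr)=\infty\quad\text{for every }0\le\rho<1/2.$$

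*Proof.* The histories $h_n$ are nested and have bounded volume, so $q_{h_n}$ converges uniformly to some $q\in\mathcal Q$. By (2) we may pass to the limit in (3), which proves part 1. Since $\varepsilon<1/2$, these inequalities rule out a derivative at $q$ in the direction $\mathbf 1_{T_a}$. Part 2 follows by taking the union of the sets $D$ over rational $\varepsilon\in(0,1/2)$. □

Corollary 5 implies both Theorem 5 and Corollary 6 of [1], without Interval Cost Continuity or Responsive Price. Choose a bounded interval $(l,l+2z)\subseteq(L,U)$, and put $T_a=(l,l+z+az)$ and $\xi(x)=l+z+xz$. On the language of these contracts, a valid cost functional is admissible and has instantaneous prices, so part 2 applies.

The corollary also limits the approach of [4]. Admitting beliefs without densities cannot produce a bounded-loss admissible functional that has instantaneous prices for all interval contracts.

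The passage to a limit cannot be avoided. The log-utility market maker [6,5] for half-open intervals is defined by $\int_0^1\ln(C[q]-q(x))\,dx=\ln B$. It has loss at most $B$ and is differentiable at every step function. Theorem 4 shows that its derivatives fail to describe its quotes at any fixed order size, even on histories of bounded volume.

We next show that the volume bound is exact, even among convex cost functionals.

**Proposition 6 (Optimal Volume).** *Let $\Omega=[0,1]$, with contracts $T_a=[0,a)$ for $0<a<1$. Let $B>0$, $0<\varepsilon<1/2$ and $0\le V<B/\varepsilon$. There is a convex admissible cost functional with loss at most $B$ for which no threshold satisfies (3) along histories of volume at most $V$.*

*Proof.* Choose $\kappa\in(\varepsilon,1/2)$ with $\kappa V<B$, and set

$$C[q]=\max\bigl\{(1-2\kappa)\sup q+\kappa q(0)+\kappa q(1),\ \sup q-B\bigr\}.$$

This functional is convex and admissible. Its loss is at most $B$ because $C[0]=0$. The quantity $2\sup q_h-q_h(0)-q_h(1)$ is at most the total variation of $q_h$, which is at most $|h|$. So the first term attains the maximum whenever $|h|\le B/\kappa$. For $|h|\le V$ and $s=B/\kappa-V$, it follows that $\operatorname{ask}_h(T_a,s)\le1-\kappa<1-\varepsilon$. □

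## 5 The Cost of Liquidity

Theorem 4 leaves room for countably many liquid thresholds. In this section we compute the subsidy that they require. The first result holds for every betting language.

Given a profile $b$ and $t>0$, let $P_t$ be the partition of $\Omega$ in which two outcomes share a cell exactly when no contract with $b(E)>t$ separates them. For a finitely supported distribution $\mu$ on $\Omega$, let $H_t(\mu)$ be the Shannon entropy of $P_t$ under $\mu$, in nats. Define

$$\Gamma(\mu)=\int_0^\infty H_t(\mu)\,dt,\qquad \gamma(b)=\sup_\mu\Gamma(\mu).$$

**Theorem 7 (Exact Subsidy).** *For any betting language and any profile $b$, every market maker satisfying $b$-Liquidity has worst-case loss at least $\gamma(b)$. If $\gamma(b)<\infty$, then the convex admissible functional*

$$C[q]=\sup_\mu\{\mathbb E_\mu q+\Gamma(\mu)\}\tag{5}$$

*satisfies $b$-Liquidity and has worst-case loss exactly $\gamma(b)$.*

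*Proof. Lower bound.* Fix $\mu$ and contracts $E_1,\dots,E_n$ whose liquidities satisfy $b_1\ge\dots\ge b_n>0$. Draw $X$ from $\mu$ and put $Y_i=\mathbf 1_{E_i}(X)$. A trader who knows $X$ submits the orders $(E_i,(2Y_i-1)M)$ in turn, where $M>0$.

The number $p$ in Axiom 3 for the $i$th order can be chosen as a function of $Y_1,\dots,Y_{i-1}$. That order earns at least $-b_i\ln r_{Y_i}$, where

$$r_1=p+(1-p)e^{-M/b_i},\qquad r_0=1-p+pe^{-M/b_i}.$$

Since $r_0+r_1=1+e^{-M/b_i}$, Gibbs' inequality bounds its expected profit from below by

$$b_iH(Y_i\mid Y_1,\dots,Y_{i-1})-b_i\ln(1+e^{-M/b_i}).$$

Sum over $i$ and let $M\to\infty$. With $b_{n+1}=0$, the worst-case loss is at least

$$\sum_ib_iH(Y_i\mid Y_1,\dots,Y_{i-1})=\sum_i(b_i-b_{i+1})H(Y_1,\dots,Y_i).$$

The right side is $\Gamma(\mu)$ computed for the subfamily $\{E_1,\dots,E_n\}$. Now take an increasing sequence of finite subfamilies that approaches, for each pair of points in the support of $\mu$, the supremum of $b$ over the contracts separating that pair. For each $t$, the induced partitions of the support eventually agree with $P_t$. By monotone convergence, the loss is at least $\Gamma(\mu)$.

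*Upper bound.* The functional (5) is convex and admissible. Point masses show that $C[q]\ge\sup q$, and $C[0]=\gamma(b)$. So the loss is at most $\gamma(b)$.

To check Axiom 3, fix $q$ and a contract $E$ with $\beta=b(E)>0$. If $E$ is $\emptyset$ or $\Omega$, take $p=0$ or $p=1$. Otherwise, let $\varphi$ be the binary entropy function and put

$$\Psi(\mu)=\Gamma(\mu)-\beta\varphi(\mu(E)).$$

For $t<\beta$, the partition $P_t$ refines $\{E,\Omega\setminus E\}$, so $H_t(\mu)-\varphi(\mu(E))$ is a conditional entropy. Entropy and conditional entropy are nonnegative and concave in $\mu$. Hence $\Psi$ is concave and $0\le\Psi\le\gamma(b)$. Therefore

$$\psi(m)=\sup\{\mathbb E_\mu q+\Psi(\mu):\mu(E)=m\}$$

is bounded and concave on $[0,1]$, and

$$C[q+s\mathbf 1_E]=\sup_{0\le m\le1}\{sm+\beta\varphi(m)+\psi(m)\}.$$

Replacing $\psi(0)$ and $\psi(1)$ by the one-sided limits makes $\psi$ continuous and changes none of these suprema. The function $\psi$ lies above its chord, and $\varphi$ has infinite slope at both endpoints. So $\beta\varphi+\psi$ is maximized at some $p\in(0,1)$. Optimality gives $\psi(m)\le\psi(p)-\beta\varphi'(p)(m-p)$ for all $m$. Writing $\mathrm{KL}$ for binary relative entropy, we obtain

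$$C[q+s\mathbf 1_E]-C[q]\le\sup_m\{sm-\beta\,\mathrm{KL}(m\Vert p)\}=\beta\ln(1-p+pe^{s/\beta}).\qquad\square$$

For the rest of this section, let $\Omega=[0,1)$, with contracts $T_a=[0,a)$ for $0<a<1$. Two profiles are of particular interest.

- Given distinct thresholds $a_1,a_2,\dots$, put $b(T_{a_k})=2^{-k}B$ and $b=0$ elsewhere. Each threshold adds at most $\ln2$ to the entropy, so $\gamma(b)\le B\ln2$. Thus any prescribed countable set can be exceptional in Theorem 4.
- Give liquidity $\beta_k$ to the odd multiples of $2^{-k}$, where $\beta_1\ge\beta_2\ge\cdots$, and zero to all other thresholds. Uniform distributions on dyadic grids maximize the entropies, so
$$\gamma(b)=\ln2\sum_k\beta_k.\tag{6}$$
With finitely many levels, (5) is the dual form of the multi-resolution market maker of [5], with submarket parameters $\beta_k-\beta_{k+1}$. No market maker provides this profile at a smaller loss.

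For thresholds, $\gamma$ remains the relevant quantity under a much weaker notion of liquidity. The next theorem constrains each contract at only one order size, and it allows fees.

**Theorem 8 (Subsidy for Bounded Spreads).** *Let $0\le\sigma<1$. Suppose that $\operatorname{spr}_h(T_a,b(T_a))\le\sigma$ for every history $h$ and every $a$ with $b(T_a)>0$. Then the worst-case loss is at least $(1-\sigma)\gamma(b)/9$. Conversely, if $\sigma>0$ and $\gamma(b)<\infty$, some market maker meets this requirement with loss at most $\gamma(b)/(4\sigma)$.*

*Proof.* The converse is Theorem 7 for the profile $b/(4\sigma)$.

For the lower bound, assume that the worst-case loss $B$ is finite and that $b$ is not identically zero. For nonempty $J\subseteq\Omega$, define

$$\Phi(J)=\inf_h\ \sup_{h'\succeq h,\ x\in J}\bigl(\ell(h',x)-\ell(h,x)\bigr).$$

This function is increasing in $J$, and $0\le\Phi\le B$. Suppose that $T_a$ splits $J$ into nonempty parts $J'$ and $J''$. After any history, a trader can buy or sell $b(T_a)$ shares and then continue within the corresponding part. Averaging these two options and using (1) gives

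$$\Phi(J)\ge\tfrac12\bigl(\Phi(J')+\Phi(J'')\bigr)+\tfrac12(1-\sigma)b(T_a).\tag{7}$$

In particular, $\Lambda=\sup b\le2B/(1-\sigma)$.

Put $t_k=2^{-k}\Lambda$ and fix $\mu$. For $k\ge1$, let $J$ be a cell of $P_{t_{k-1}}$ with positive mass. The cells of $P_{t_k}$ are intervals. Any $2^m$ of them, with $m\ge1$, are split into two equal groups by a threshold of liquidity greater than $t_k$. By (7) and induction, if each of these cells has $\Phi\ge u$, then their union has $\Phi\ge u+m(1-\sigma)t_k/2$.

List the cells of $P_{t_k}$ in $J$ that have positive mass as $J_1,J_2,\dots$, in decreasing order of $\Phi$. Then

$$\Phi(J)\ge\Phi(J_i)+\tfrac12(1-\sigma)t_k\lfloor\log_2i\rfloor.$$

Let $H$ be the entropy of the distribution $\mu(J_i\mid J)$. Since $\sum_{i\ge1}4^{-\lfloor\log_2i\rfloor}=2$, Gibbs' inequality gives $H\le\ln4\cdot\mathbb E\lfloor\log_2i\rfloor+\ln2$. Hence

$$\Phi(J)-\sum_i\mu(J_i\mid J)\Phi(J_i)\ge\frac{(1-\sigma)t_k}4\Bigl(\frac H{\ln2}-1\Bigr).$$

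Average over $J$ and sum over $k$. The left sides telescope to at most $B$. With $\Delta_k=H_{t_k}(\mu)-H_{t_{k-1}}(\mu)$, we get

$$\sum_{k\ge1}t_k\Delta_k\le\ln2\,\Bigl(\frac{4B}{1-\sigma}+\Lambda\Bigr)\le\frac{6B\ln2}{1-\sigma}.$$

Finally, $H_t=0$ for $t\ge\Lambda$, so

$$\Gamma(\mu)\le\sum_{k\ge1}t_kH_{t_k}(\mu)=2\sum_{k\ge1}t_k\Delta_k\le\frac{9B}{1-\sigma}.\qquad\square$$

These theorems determine how fast liquidity must fall as the resolution becomes finer.

**Corollary 9.** *Let $\lambda:(0,1]\to[0,\infty)$ be nondecreasing, and put $I=\int_0^1\lambda(r)\,dr/r$. Consider the profiles in which, for each $r$, every open subinterval of $(0,1)$ of length $r$ contains a threshold of liquidity at least $\lambda(r)$. All of them have $\gamma(b)\ge I$, and one of them has $\gamma(b)\le I+\lambda(1)\ln2$.*

*Proof.* If $\lambda(r)>t$, then all cells of $P_t$ have length at most $r$. The uniform distribution $\mu_N$ on $\{j/N:0\le j<N\}$ then has $H_t(\mu_N)\ge-\ln(r+1/N)$. Therefore

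$$\liminf_NH_t(\mu_N)\ge\int_0^1\mathbf 1[\lambda(r)>t]\,\frac{dr}r.$$

Fatou's lemma and Tonelli's theorem give $\gamma(b)\ge I$. For the upper bound, take $\beta_k=\lambda(2^{1-k})$ in (6), and compare the terms with $k\ge2$ to the integral. □

For example, liquidity $1/\ln^2(e/r)$ at resolution $r$ is compatible with bounded loss, whereas liquidity $1/\ln(e/r)$ is not.

## 6 Characterization of Betting Languages

We now identify the languages for which Axioms 1 and 2 can hold together. We first bound the gain from random trading, following the method of Alon et al. [13].

Let $\omega_1,\dots,\omega_T$ be independent uniform signs. A *random strategy* chooses $(E_t,s_t)$ as a function of $\omega_1,\dots,\omega_{t-1}$ and submits the order $(E_t,\omega_ts_t)$.

**Lemma 10 (Random Trading Lemma).** *If $\mathcal F$ has Littlestone dimension $d<\infty$, then every random strategy satisfies*

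$$\mathbb E\Bigl[\max_x\sum_t\omega_ts_t\mathbf 1_{E_t}(x)-\frac12\sum_ts_t^2\Bigr]\le35d.$$

*Proof.* Choose a maximizer $X$ as a function of the signs. Put $y_t=\mathbf 1_{E_t}(X)$ and $Q=\mathbb E\sum_ts_t^2$. Let $u_1,\dots,u_T$ be uniform on $(0,1)$, independent of each other and of the signs. For $j\ge0$, call round $t$ *$j$-marked* if $u_t\le4^js_t^2$.

Learner $j$ keeps a set $A$, initially $\Omega$. In round $t$ it predicts 1 if $\operatorname{Ldim}(A\cap E_t)>\operatorname{Ldim}(A\setminus E_t)$, and 0 otherwise. In a $j$-marked round it may be *corrected*. It then outputs the opposite label and replaces $A$ by the part with that label. When not corrected, it outputs its prediction and keeps $A$.

Let $g_j$ be the output sequence when corrections occur exactly in the marked rounds where the prediction differs from $y_t$. Each correction keeps $X$ in $A$ and lowers $\operatorname{Ldim}(A)$, so there are at most $d$ corrections. Given the signs and $u_1,\dots,u_{t-1}$, a wrong prediction in round $t$ is corrected with probability $\pi=\min(1,4^js_t^2)$. Since $s_t^2(1-\pi)\le4^{-j}\pi$,

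$$\mathbb E\sum_ts_t^2\,\mathbf 1[g_{j,t}\ne y_t]\le4^{-j}d.\tag{8}$$

Let $\hat g_j$ be the output when each marked round is instead corrected with probability $\theta_j=4^{-j-3}$, using independent coins. Given the signs and all $u_t$, the event $\hat g_j=g_j$ has probability at least $W_j=\theta_j^d(1-\theta_j)^{n_j}$, where $n_j$ counts the $j$-marked rounds. These events are conditionally independent for different $j$. Since $\mathbb En_j\le4^jQ$,

$$L_j:=\mathbb E\ln(1/W_j)\le(j+3)d\ln4+Q/32.$$

Set $g_{-1}=\hat g_{-1}=0$, $W_{-1}=1$, $L_{-1}=0$ and $\tau_j=2^{j-1}$. Given the coins and all $u_t$, the difference $\delta_t=\hat g_{j,t}-\hat g_{j-1,t}$ depends only on earlier signs. The inequality $\cosh z\le e^{z^2/2}$ thus yields

$$\mathbb E\exp\Bigl(\sum_t\bigl(\tau_j\omega_ts_t\delta_t-\tfrac12\tau_j^2s_t^2\delta_t^2\bigr)\Bigr)\le1.$$

Restrict this expectation to the event that $\hat g_j=g_j$ and $\hat g_{j-1}=g_{j-1}$, average over the coins, and apply Jensen's inequality. The result is

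$$\mathbb E\sum_t\omega_ts_t(g_{j,t}-g_{j-1,t})\le\frac{\tau_j}2\,\mathbb E\sum_ts_t^2(g_{j,t}-g_{j-1,t})^2+\frac{L_j+L_{j-1}}{\tau_j}.$$

The first term on the right is at most $Q/4$ for $j=0$. By (8), it is at most $\frac54 2^{-j}d$ for $j\ge1$. The sizes $s_t$ take finitely many values, so for large $j$ every round with $s_t\ne0$ is marked and has $g_{j,t}=y_t$. Summing over $j$ therefore gives

$$\mathbb E\sum_t\omega_ts_ty_t\le\frac Q4+\frac{5d}4+3\sum_{j\ge0}2^{-j}L_j\le\frac{7Q}{16}+\Bigl(\frac54+24\ln4\Bigr)d\le\frac Q2+35d.\qquad\square$$

**Theorem 11 (Characterization).** *For any betting language, the following are equivalent.*

1. *Some market maker satisfies Bounded Loss and Vanishing Spread.*
2. *$\mathcal F$ is a countable union of families of finite Littlestone dimension.*
3. *For every $B>0$, there are numbers $\lambda(E)>0$ and a convex admissible cost functional with loss at most $B$ such that, for all $q$, $E$ and $s$,*
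$$C[q+s\mathbf 1_E]+C[q-s\mathbf 1_E]-2C[q]\le s^2/\lambda(E).\tag{9}$$

*Proof.* $1\Rightarrow2$. Let $B$ bound the loss. For $k\ge1$, let $\mathcal F_k$ consist of the contracts with $\operatorname{spr}_h(E,1/k)\le1/2$ for all $|h|\le4B$. These families cover $\mathcal F$.

Suppose that a tree of depth $n=\lfloor4Bk\rfloor+1$ with labels in $\mathcal F_k$ is shattered. A trader descends it using orders of size $1/k$. The volume before each order is at most $4B$. By (1), either buying and taking the edge "in", or selling and taking the edge "out", earns at least $1/(4k)$ at outcomes consistent with that edge. Some outcome is consistent with the entire path, and there the loss is at least $n/(4k)>B$. This is a contradiction.

$2\Rightarrow3$. Write $\mathcal F$ as a disjoint union of families $\mathcal F_k$ of finite dimensions $d_k$. Choose $\lambda_k>0$ with $35\sum_k\lambda_kd_k\le B$, and put $\lambda(E)=\lambda_k$ on $\mathcal F_k$. Define

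$$C[q]=\sup\ \mathbb E\Bigl[\sup_x\Bigl(q(x)+\sum_t\omega_ts_t\mathbf 1_{E_t}(x)\Bigr)-\sum_t\frac{s_t^2}{2\lambda(E_t)}\Bigr],$$

where the outer supremum is over random strategies of all finite lengths.

For $q=0$, bound the inner supremum by the sum of the suprema for the separate families. Apply Lemma 10 to each family, with sizes $s_t/\lambda_k$ and with orders outside $\mathcal F_k$ replaced by orders of size zero. This gives $C[0]\le B$. The empty strategy gives $C[q]\ge\sup q$. Hence $C$ is finite, convex and admissible, and its loss is at most $B$.

A strategy may begin with $(E,s)$ and continue almost optimally after each sign. So

$$C[q]\ge\tfrac12\bigl(C[q+s\mathbf 1_E]+C[q-s\mathbf 1_E]\bigr)-s^2/(2\lambda(E)),$$

which is (9).

$3\Rightarrow1$. Inequality (9) gives $\operatorname{spr}_h(E,s)\le s/\lambda(E)$. □

Call a language *semialgebraic* if its contracts are the sets $E_y=\{x\in\Omega:(x,y)\in R\}$, $y\in Y$, where $\Omega$, $Y$ and $R\subseteq\Omega\times Y$ are semialgebraic. For these languages the criterion has a simpler form. We use the standard theory of cell decomposition and dimension over real closed fields [22].

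**Lemma 12 (Ladder Lemma).** *A semialgebraic language of infinite Littlestone dimension contains threshold betting.*

*Proof. Step 1: reduction to boxes.* Work in an $\aleph_1$-saturated real closed extension of $\mathbb R$. Call a pair of semialgebraic sets $X'\subseteq\Omega$ and $Y'\subseteq Y$ *rich* if it supports ladders $(x_i,E_{y_i})$ of every finite length. The pair $(\Omega,Y)$ is rich. If both members of a rich pair are partitioned into finitely many semialgebraic pieces, then some pair of pieces is rich, by the pigeonhole principle.

Choose a rich pair whose dimensions $n$ and $m$ have the least sum. Finite sets support only ladders of bounded length, so $n,m\ge1$. After passing to cells and applying semialgebraic homeomorphisms, we may regard $R$ as a subset of $(0,1)^n\times(0,1)^m$. Its boundary $Z$ in this box has dimension less than $n+m$.

The set of $x$ whose fibre $Z_x$ has dimension $m$ therefore has dimension less than $n$. The analogous statement holds for the fibres $Z^y$. Decompose the two factors into cells compatible with these exceptional sets. By minimality, a rich pair of cells consists of open cells, and these avoid the exceptional sets. Reparametrizing them as boxes, we may assume that every fibre $Z_x$ and $Z^y$ has empty interior.

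We claim that $R$ has nonempty interior. Otherwise $R\subseteq Z$. Saturation gives a ladder indexed by $1<2<\dots<\infty$. All $x_i$ with finite $i$ then lie in $Z^{y_\infty}$, which has dimension less than $n$. This contradicts minimality. A reversed ladder is a ladder for the complement of $R$, so the complement also has nonempty interior.

We have found semialgebraic maps from boxes into $\Omega$ and $Y$ with two properties:

- the pulled-back relation and its complement both have nonempty interior;
- all fibres of its boundary have empty interior.

These are first-order properties of the coefficients that define the maps. By Tarski's transfer principle, such maps exist over $\mathbb R$.

*Step 2: crossing the boundary.* Now work over $\mathbb R$. Let $U_1$ and $U_0$ be the interiors of $R$ and of its complement, and let $S=\overline{U_0}\cap\overline{U_1}\subseteq Z$, with closures taken in the box. Since $U_0\cup U_1$ is dense, removing $S$ disconnects the box. A semialgebraic set of codimension at least two cannot do this, so $\dim S=\dim Z=n+m-1$.

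At a generic point of $S$, the sets $S$ and $Z$ thus agree locally and form a $C^1$ hypersurface $\{f=0\}$ with $\nabla f\ne0$. In a small neighbourhood, each side is connected and misses $Z$. Both $U_0$ and $U_1$ meet the neighbourhood, so $R$ holds on one side and fails on the other.

Suppose that $\nabla_xf$ vanished on a nonempty open part of the hypersurface. There the hypersurface would locally be the graph of a coordinate $y_j$ as a function independent of $x$. Some fibre $Z^y$ would then have interior, which is impossible. So the zero set of $\nabla_xf$ is closed and nowhere dense in the hypersurface. The same holds for $\nabla_yf$.

Choose a point $(x^0,y^0)$ of the hypersurface and coordinates $i,j$ at which $\partial f/\partial x_i$ and $\partial f/\partial y_j$ are both nonzero. The implicit function theorem gives a continuous function $g$, with $g(0)=0$, such that

$$f(x^0+te_i,\ y^0+g(t)e_j)=0$$

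for small $|t|$. Near this point, $f$ is strictly monotone in $x_i$. Hence, for small distinct $t$ and $t'$, the relation $R$ holds at $(x^0+te_i,\ y^0+g(t')e_j)$ exactly when $t<t'$, or exactly when $t>t'$. An affine change of parameter gives Definition 1. □

**Theorem 13 (Semialgebraic Dichotomy).** *For a semialgebraic language, the following are equivalent.*

1. *It does not contain threshold betting.*
2. *It has finite Littlestone dimension.*
3. *Some market maker satisfies Bounded Loss and Vanishing Spread.*
4. *Some admissible cost functional with instantaneous prices satisfies Bounded Loss.*

*Proof.* Lemma 12 gives $1\Rightarrow2$. Theorem 11 gives $2\Rightarrow3$. It also gives $2\Rightarrow4$, because convexity and (9) force the two one-sided derivatives to agree. Theorem 4 gives $3\Rightarrow1$, and Corollary 5 gives $4\Rightarrow1$. □

## 7 Discussion and Conclusion

Gao and Chen suggested relaxing continuity or responsiveness in order to obtain bounded loss. Theorem 4 shows what any such relaxation must give up. If all thresholds can be bought and sold, then bounded loss lets traders drive all but countably many of them to a spread close to 1, and the volume needed to do so is known exactly. A designer must therefore choose a countable set of endpoints to keep liquid. Theorem 7 gives the exact cost of each choice under LMSR liquidity, and Theorem 8 shows that a mere bound on spreads changes this cost only by a factor depending on that bound.

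Some questions remain. We have not addressed the efficient evaluation of the functionals in Theorems 7 and 11, and the constants 9 and 35 are not optimized. For languages that are not semialgebraic, Theorem 11 settles the Vanishing Spread axiom. It does not say which of these languages admit bounded loss when a cost functional is only required to have instantaneous prices at each finite-volume position.
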